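\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,xspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\algo}{FoRL\xspace}

\title{Forecast-Guided Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to turn unlabeled, action-free data into heuristics that provably reduce long-horizon reinforcement learning (RL) to learning from one-step feedback. The learner interacts with an arbitrary MDP without resets and holds a pool of observations of unknown origin. It also has a class $\Theta$ of \emph{forecasts}, each pairing a policy with an action-free prediction of what that policy would see. Our algorithm competes with any policy whose forecast is correct and whose observations the pool covers within a factor $C$. With $A$ actions and horizon $H$, its regret over $K$ episodes is $O(\sqrt{CAH^3K\log|\Theta|})$. This is the minimax rate of tabular RL with $C$ in place of the number of states, and it is optimal up to the logarithmic factor. Nothing is assumed about the other policies, the rest of the pool, or the structure of the MDP. We also prove that value regression admits no such guarantee: even with a realizable optimal value function and a pool of pure expert trajectories, learning can take exponentially many episodes.
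\end{abstract}

\section{Introduction}

A good guess of the value function can spare an RL agent the work of long-term credit assignment. Heuristic-Guided RL (HuRL)~\citep{cheng2021} formalizes this by blending a heuristic $h$ into the reward and shortening the horizon. In its most myopic form, the agent learns from the one-step signal
\begin{equation}\label{eq:reshaped}
\widetilde r = r(s,a)+h(s').
\end{equation}
The analysis of HuRL singles out \emph{improvable} heuristics, whose value at each state can be sustained by some action.

Where should such a heuristic come from? \citet{cheng2021} give two answers. Their theory uses pessimistic offline RL, which needs logged actions and already returns a policy that attains the heuristic's value. Their experiments pool the trajectories of many policies of mixed quality and regress returns on states. This second construction needs neither actions nor demonstrator identities, so it could apply to data such as video. It comes with no guarantee, and there are two obstacles to finding one. Without actions, a skilled demonstrator can look the same as a lucky one. Moreover, a learner can drift into states that resemble the data but from which the heuristic's promise cannot be kept. The guarantees we know for action-free data require an expert-only pool~\citep{sun2019}, a pool that the learner's policy class can reproduce~\citep{song2024}, the ability to reset to states in the pool~\citep{bagnell2003}, or an MDP that can be explored efficiently~\citep{kidambi2021}.

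In this paper we remove all four requirements. We propose Forecast-Guided Reinforcement Learning (\algo), which builds its heuristic from \emph{forecasts}. A forecast consists of a policy and a Markov chain over observations that claims to describe the policy's behavior. The chain has no action input. We need only that one forecast in the class is correct and that the pool covers the observations it predicts. The pool needs no actions, rewards, identities, or links between consecutive observations, and the rest of it is arbitrary.

Our main theorem shows that \algo comes within $\epsilon$ of that forecast's policy using
\begin{equation}\label{eq:summary}
O\Big(\frac{CAH^3\log|\Theta|}{\epsilon^2}\Big)\ \text{episodes}
\qquad\text{and}\qquad
O\Big(\frac{CH^2\log|\Theta|}{\epsilon}\Big)\ \text{draws from the pool}.
\end{equation}
For example, if a good demonstrator produced a fraction $\alpha$ of the pool, then $C=1/\alpha$ suffices. The bound involves no Bellman completeness, rank, or all-policy coverage condition. The algorithm evaluates actions only through the one-step signal~\eqref{eq:reshaped}.

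The key step is to discard, at each state, a small share of the forecasts that claim that state most strongly. This one operation makes the heuristic pessimistic, bounds the total importance weight within an episode, and creates a bias that can be checked against unlabeled observations.

Two lower bounds complete the picture. The regret of \algo is optimal in $C$, $A$, $H$ and $K$. And forecasts cannot be replaced by a realizable class of value functions, even for a pool of optimal trajectories.

\section{Preliminaries}

\subsection{Notation}

We work with episodic MDPs of horizon $H$. The states form disjoint layers $\cS_1,\dots,\cS_{H+1}$, which are finite but arbitrarily large. There are $A$ actions. An episode starts from a distribution on $\cS_1$. Action $a$ at $s\in\cS_t$ yields a reward $r(s,a)\in[0,1]$ and a random next state in $\cS_{t+1}$, whose expectation we denote by $\E_{s'|s,a}$. The expected return of a possibly randomized policy $\pi$ is $V^\pi\in[0,H]$. We write $Q(s,\pi)\coloneqq\sum_a\pi(a|s)Q(s,a)$ and $(y)_+\coloneqq\max\{y,0\}$.

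A known map $\phi$ sends $\cS_t$ onto a set $\cZ_t$ of \emph{observations}. It describes the part of the state that is recorded in the pool. The identity is the basic case, but $\phi$ may also drop features that we do not wish to model. We write $z_t=\phi(s_t)$ and let $\cZ$ be the disjoint union of $\cZ_1,\dots,\cZ_H$. We assume that $\cZ_1=\{z_1\}$, which can be arranged by adding a dummy first step.

\subsection{Setup: Reinforcement Learning with an Action-Free Pool}

The learner does not know the rewards or the dynamics. It runs complete episodes, in which it sees the states and rewards. It may also take independent draws $(\widetilde z_1,\dots,\widetilde z_H)\in\cZ_1\times\dots\times\cZ_H$ from an unknown distribution, the \emph{pool}. Only the marginals matter. For $z\in\cZ_t$ we write $\mu(z)\coloneqq\Pr(\widetilde z_t=z)$.

A \emph{forecast} $\theta=(\pi_\theta,p_\theta,r_\theta)$ consists of a Markov policy $\pi_\theta(a|s)$, a kernel $p_\theta(z'|z)$ from each $\cZ_t$ to $\cZ_{t+1}$, and a function $r_\theta:\cZ\to[0,1]$. Let $d_\theta(z)$ be the probability that the chain $p_\theta$ started at $z_1$ visits $z$. The forecast's claimed value and its backup operator are
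\[
v_\theta\coloneqq\sum_{z\in\cZ}d_\theta(z)r_\theta(z),
\qquad
(\cB_\theta g)(z)\coloneqq r_\theta(z)+\sum_{z'}p_\theta(z'|z)g(z').
\]
The learner is given a finite class $\Theta$ of forecasts. Typically $\Theta=\Pi\times\cP$ for a policy class $\Pi$ and a class $\cP$ of chains with rewards, so the learner need not know which policy goes with which chain.

\begin{definition}\label{def:sound}
A forecast $\theta$ is \emph{$\xi$-sound} if, for every $t\le H$, every $s\in\cS_t$ with $d_\theta(\phi(s))>0$, and every $g:\cZ_{t+1}\to[-H,H]$,
\[
\sum_a\pi_\theta(a|s)\big(r(s,a)+\E_{s'|s,a}[g(\phi(s'))]\big)\ \ge\ (\cB_\theta g)(\phi(s))-\xi .
\]
It is \emph{exact} if playing $\pi_\theta$ at every such $s$ gives mean reward $r_\theta(\phi(s))$ and a next observation with law $p_\theta(\cdot|\phi(s))$.
\end{definition}

Soundness is the counterpart of improvability for forecasts: whatever a backup promises, the policy delivers up to $\xi$. An exact forecast is $0$-sound. For such a forecast, induction on $t$ shows that $d_\theta$ is the law of the observations under $\pi_\theta$, so $v_\theta=V^{\pi_\theta}$. If exactness fails by at most $\epsilon_0$ at each state, in mean reward and in total variation, the forecast is $(2H+1)\epsilon_0$-sound. Soundness says nothing about actions that $\pi_\theta$ does not take or about observations that $\theta$ does not predict.

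For $C\ge1$, we measure coverage by the \emph{uncovered mass}
\[
U_C(\theta)\coloneqq\sum_{z\in\cZ}\big(d_\theta(z)-C\mu(z)\big)_+ ,
\]
which is zero when $d_\theta\le C\mu$.

\section{Forecast-Guided Reinforcement Learning}

\algo maintains a distribution $w$ on $\Theta$, and $\E_w$ denotes the average over $\theta\sim w$. In each episode it derives a policy and a heuristic from $w$, runs the policy, and updates $w$. It has one tuning parameter $\beta$, the trimming level.

\subsection{Algorithm}

\paragraph{Policy.}
Each forecast votes in proportion to its weight and to the probability it assigns to the current observation. For $z=\phi(s)$, let
\[
x_\theta(s,a)\coloneqq d_\theta(z)\pi_\theta(a|s),\qquad
x_w\coloneqq\E_w[x_\theta],\qquad d_w\coloneqq\E_w[d_\theta],\qquad
\pi_w(a|s)\coloneqq\frac{x_w(s,a)}{d_w(z)} .
\]
If $d_w(z)=0$, then $\pi_w(\cdot|s)$ is uniform.

\paragraph{Trimming.}
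For each $(s,a)$, sort the forecasts by decreasing $x_\theta(s,a)$, breaking ties arbitrarily. Mark the first $\beta$ units of $w$-mass. Let $\ell_\theta(s,a)\in[0,1]$ be the marked fraction of the mass of $\theta$, so that $\E_w[\ell_\theta(s,a)]=\beta$. With the convention $0/0=0$, define
\begin{equation}\label{eq:trim}
\ell_\theta(s)\coloneqq\max_a\ell_\theta(s,a),\qquad
\sigma_\theta(s,a)\coloneqq\frac{(1-\ell_\theta(s))\,x_\theta(s,a)}{x_w(s,a)},\qquad
\gamma(s,a)\coloneqq\E_w[\sigma_\theta(s,a)] .
\end{equation}
The number $\gamma(s,a)\in[0,1]$ is the share of the vote that survives trimming. It acts as a local discount factor.

\paragraph{Heuristic.}
Set $h=0$ on $\cZ_{H+1}$. Going backward through the layers, define
\begin{equation}\label{eq:heuristic}
\begin{aligned}
Q(s,a)&\coloneqq\E_w\big[\sigma_\theta(s,a)\,(\cB_\theta h)(\phi(s))\big]-(1-\gamma(s,a))H,\\
h(z)&\coloneqq\min_{s:\,\phi(s)=z}Q(s,\pi_w).
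\end{aligned}
\end{equation}
Thus the trimmed share receives the pessimistic value $-H$. Let $s_z$ attain the minimum in~\eqref{eq:heuristic}. We write $\ell_\theta(z)\coloneqq\ell_\theta(s_z)$ and define the \emph{penalty}
\[
P_\theta\coloneqq 2H\sum_{z\in\cZ}d_\theta(z)\ell_\theta(z).
\]

\paragraph{Score.}
For an episode $s_1,a_1,\dots,s_{H+1}$ of $\pi_w$, define the reshaped rewards, cumulative discounts and \emph{stakes}
\[
\widetilde r_t\coloneqq r(s_t,a_t)+h(z_{t+1}),\qquad
\Gamma_t\coloneqq\prod_{u<t}\gamma(s_u,a_u),\qquad
b_{\theta,t}\coloneqq\Gamma_t\,\sigma_\theta(s_t,a_t).
\]
Independently of the episode, with probability $3\beta CH$, draw $(\widetilde z_t)_{t\le H}$ from the pool and give each forecast the \emph{credit} $D_\theta\coloneqq\beta^{-1}\sum_t\ell_\theta(\widetilde z_t)$. Otherwise set $D_\theta\coloneqq0$. The score of $\theta$ is
\begin{equation}\label{eq:score}
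G_\theta\coloneqq v_\theta-P_\theta+D_\theta
+\sum_{t=1}^H\Big[b_{\theta,t}\big(\widetilde r_t-(\cB_\theta h)(z_t)+\xi\big)+\beta H\,b_{\theta,t}^2\Big].
\end{equation}
Algorithm~\ref{alg} collects these steps. The weights stay positive by Lemma~\ref{lem:range}.

\begin{algorithm}[t]
\caption{Forecast-Guided Reinforcement Learning (\algo)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE class $\Theta$, coverage level $C\ge1$, slack $\xi\ge0$, trimming level $0<\beta\le\frac1{3CH}$, budget $K$.
\STATE Let $w_1$ be uniform on $\Theta$ and let $\eta=\beta/(40H)$.
\FOR{$k=1,\dots,K$}
\STATE From $w=w_k$, construct the policy $\pi_k=\pi_w$ and the heuristic $h$ in~\eqref{eq:heuristic}.
\STATE Run $\pi_k$ for one episode. With probability $3\beta CH$, also draw once from the pool.
\STATE Compute the scores~\eqref{eq:score} and set $w_{k+1}(\theta)\propto w_k(\theta)(1+\eta G_\theta)$.
\ENDFOR
\RETURN the policy $\widehat\pi$ that picks $k\le K$ uniformly and follows $\pi_k$.
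\end{algorithmic}
\end{algorithm}

\subsection{\algo as a Test of Improvability}

The heuristic $h$ is sustainable in the process imagined by the mixture of forecasts. The sum in~\eqref{eq:score} tests whether it is sustainable in the real MDP. Each forecast bets that the reshaped reward will be as large as it predicts. A sound forecast does not lose these bets in expectation, however the learner arrived at the current state. On the other hand, the bets telescope when averaged over $w$. If the learner earns less than $h$ promised, the population of forecasts loses the difference, and weight moves toward the sound forecast.

The bets need bounded stakes. Trimming guarantees $\beta\sigma_\theta\le1-\gamma$, so a large stake at one step discounts all later stakes. The stakes of a whole episode then sum to at most $1/\beta$, regardless of the horizon. The quadratic term in~\eqref{eq:score} compensates for their variance.

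Trimming also lowers $h$, and $P_\theta$ charges this loss to the forecasts responsible. The pool protects the covered forecasts from the charge. If a covered forecast is often trimmed on its own observations, it is also trimmed on observations from the pool, and $D_\theta$ refunds it. These refunds are cheap on average, because at most $A\beta$ of the weight is trimmed at any single observation. This holds whatever the pool contains, so we never have to model the pool.

\subsection{A Toy Example}

Let $H=3$. The agent first chooses a state $\mathsf L$ or $\mathsf R$. It then takes one of two actions and arrives at $\mathsf{win}$, which pays $1$, or at $\mathsf{lose}$, which pays $0$. In the MDP $\cM_{\mathsf L}$, the action at $\mathsf L$ determines the outcome and the outcome at $\mathsf R$ is a fair coin. In $\cM_{\mathsf R}$ the roles are exchanged. Pool the four open-loop demonstrators with equal weights.

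The action-free pool has the same law in both MDPs, and regression gives the value $1/2$ to both $\mathsf L$ and $\mathsf R$. No heuristic computed from the pool alone can tell a myopic agent where to go. Now take the two forecasts ``go to $\mathsf L$ and win'' and ``go to $\mathsf R$ and win''. Both are covered with $C=2$. Since neither predicts $\mathsf{lose}$, we have $h(\mathsf{lose})=-H$. In $\cM_{\mathsf L}$ the second forecast loses its bet whenever the coin fails, while the first never loses. This is why \algo revises its heuristic online.

\section{Theoretical Analysis}

We first state the guarantee and its consequences. We then give the three estimates behind it, and finally the lower bounds. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Main Result: Competing with Covered Forecasts}

\begin{theorem}\label{thm:main}
Fix any MDP, any pool, $C\ge1$, $\xi\ge0$ and $\delta\in(0,1)$. Let $L=\log(4|\Theta|/\delta^2)$ and $K\ge81CHL/A$, and run \algo with $\beta=3\sqrt{L/(CAHK)}$. With probability at least $1-\delta$, every $\xi$-sound $\theta\in\Theta$ satisfies
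\[
v_\theta-\frac1K\sum_{k=1}^KV^{\pi_k}\ \le\ 23\sqrt{\frac{CAH^3L}{K}}+3H\,U_C(\theta)+H\xi .
\]
The expected number of draws from the pool is $9\sqrt{CHLK/A}$.
\end{theorem}

The left side equals $v_\theta-V^{\widehat\pi}$. For smaller $K$ the right side exceeds $H$, so the restriction on $K$ loses nothing. Note that the model error $\xi$ is not amplified by $C$, by $A$, or by the size of the class.

\begin{corollary}\label{cor:pool}
Suppose a policy $\pi$ has an exact forecast in $\Theta$, and the law of its observation at each step is at most $C\mu$. Let $\epsilon\in(0,H]$. Then \algo returns $\widehat\pi$ with $V^{\widehat\pi}\ge V^\pi-\epsilon$ with probability at least $1-\delta$, using $O(CAH^3L/\epsilon^2)$ episodes and $O(CH^2L/\epsilon)$ expected draws. The coverage condition holds with $C=1/\alpha$ if each draw comes from $\pi$ with probability $\alpha$ and from an arbitrary distribution otherwise.
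\end{corollary}

Since only marginals matter, $\pi$ need not be one of the demonstrators. It can combine pieces of their behavior and outperform all of them. The pool may even come from an agent with different actions and dynamics. Nor does the learner have to know $C$.

\begin{corollary}\label{cor:adapt}
For $K\ge2$, there is an algorithm that is not given $C$, uses $O(K\log K)$ episodes, and returns $\widehat\pi$ with the following property. With probability at least $1-2\delta$, for all $\xi$-sound $\theta\in\Theta$ and all $C\ge1$,
\[
v_\theta-V^{\widehat\pi}\le O\Bigg(\sqrt{\frac{CAH^3\,(L+\log\log(4K))}{K}}\Bigg)+3H\,U_C(\theta)+H\xi .
\]
\end{corollary}

\subsection{Bias, Regret, and the Role of Soundness}

Fix an episode of Algorithm~\ref{alg} and its weights $w$. Below, $\E$ is the expectation over that episode and the possible draw from the pool. The first estimate says that the penalties account for all of the bias caused by pessimism.

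\begin{proposition}\label{prop:bias}
$h(z_1)\ge\E_w[v_\theta-P_\theta]$.
\end{proposition}

The second says that the average forecast cannot score much more than the learner earns. It holds even if every forecast is wrong.

\begin{proposition}\label{prop:avg}
$\E\,\E_w[G_\theta]\le V^{\pi_w}+H\xi+3\beta CAH^2$.
\end{proposition}

The third says that the score of a sound, covered forecast is nearly its claimed value or more, however small its current weight. We state it in a form that also controls fluctuations.

\begin{proposition}\label{prop:sound}
If $\theta$ is $\xi$-sound, then
\[
\E\Big[\frac1{1+\eta G_\theta}\Big]\le\exp\Big(-\eta\big(v_\theta-\beta H/5-3H\,U_C(\theta)\big)\Big).
\]
\end{proposition}

Theorem~\ref{thm:main} follows because the weight of $\theta$ can never exceed one. At no point do we compare the learner's state distribution with that of $\pi_\theta$. This is why errors do not compound across the layers.

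\subsection{The Rate is Optimal}

The known lower bound for tabular RL~\citep{domingues2021} carries over to our setting.

\begin{proposition}\label{prop:lower}
Let $A\ge2$, let $H$ be a multiple of $4$, let $C$ be a power of two with $4\le C\le2^{H/4}$, and let $K\ge CAH$. There are a family of MDPs, a pool, and a class with $|\Theta|\le CAH$ such that the following holds. In every member, an optimal policy $\pi^*$ has an exact forecast $\theta\in\Theta$ with $U_C(\theta)=0$. Yet every algorithm has
\[
\E\sum_{k=1}^K\big(V^{\pi^*}-V^{\pi_k}\big)\ge c\sqrt{CAH^3K}
\]
on some member, where $c>0$ is a universal constant.
\end{proposition}

\subsection{Accurate Regression is Not Enough}

Could a class of value functions replace the forecasts? Could soundness be relaxed to accuracy on the demonstrator's own trajectories? The answer to both questions is no, even when the two are combined.

\begin{theorem}\label{thm:hard}
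Let $m\ge5$, $n\ge1$, $\zeta>0$ and $H=2m+2$. There are a family of two-action MDPs on a common state space with $\phi$ the identity, a class $\Pi$ of $4^m$ policies, a class $\cF$ of $2^m$ action-value functions, and a chain $\widehat p$, such that in every member:
\begin{enumerate}
\item some $\pi^*\in\Pi$ is optimal, $V^{\pi^*}=1$, and the optimal action-value function $Q^*$ is in $\cF$;
\item every function in $\cF$ agrees with $Q^*$ at all states that $\pi^*$ visits;
\item the law of the state sequence under $\pi^*$ is within $\zeta$ of that under $\widehat p$ in total variation.
\end{enumerate}
Consider any learner that is given $\Pi$, $\cF$, $\widehat p$, and $n$ trajectories of $\pi^*$ with rewards but without actions. If it runs fewer than $2^{m-4}$ episodes, then on some member its output has expected value at most $1/4$.
\end{theorem}

In these MDPs, Monte-Carlo regression has zero error on the demonstrator's states. The heuristic $\min_{f\in\cF}\max_af(s,a)$ is also pessimistic everywhere. It fails to be improvable at a state that the pool never shows and that the learner cannot efficiently learn to avoid. There is no conflict with Theorem~\ref{thm:main}, because $\widehat p$ is wrong at a few states to which it gives positive probability.

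\section{Related Work}

\paragraph{Heuristics and short-horizon learning.}
The reshaped reward and the notion of improvability are from \citet{cheng2021}, whose pooled regression heuristic motivates our question. Reductions to one-step learning are also known when experts can be run or queried at the learner's states~\citep{ross2014,cheng2020}. With such access, realizability of the expert's action-value function suffices~\citep{viano2026}. Theorem~\ref{thm:hard} shows that it does not suffice for a passive, action-free pool.

\paragraph{Learning from observations.}
The closest works are those of \citet{sun2019} and \citet{song2024}. The former matches an expert's state distributions layer by layer, using discriminators that are closed under the expert's backup. Such discriminators can be built from candidate chains, so we do not regard polynomial sample complexity for a \emph{pure} expert pool as new. The latter work competes with covered policies without resets. It assumes completeness conditions and an \emph{admissible} pool, one that the learner's policy class can generate, and it gives evidence of hardness without admissibility. Our modeling assumption is different from theirs. It concerns only the comparator, and under it we handle arbitrary pools at the optimal rate. \citet{kidambi2021} rely on action-conditioned models that can be explored efficiently. \citet{schur2026} identifies latent actions when demonstrator identities are known. Video predictors have been used as rewards in practice~\citep{escontrela2023}, and the confusion of luck with skill is discussed by \citet{paster2022}.

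\paragraph{Single-policy coverage.}
Offline and hybrid RL can compete with covered policies when actions are logged~\citep{zhan2022,song2023}. Policy search can do so when the learner may reset to the covering distribution~\citep{bagnell2003}, although such resets alone do not make agnostic policy learning tractable~\citep{krishnamurthy2025}. \citet{dong2019} obtain guarantees for unrestricted dynamics given a small state aggregation. Our observation space may be arbitrarily large.

\paragraph{Techniques.}
Our update is the Prod rule~\citep{cesa2007}, combined with importance weighting as in EXP4~\citep{auer2002} and a variance bonus as in EXP4.P~\citep{beygelzimer2011}. Including the claimed value in the score follows feel-good Thompson sampling~\citep{zhang2022}, and the score has the form of a doubly robust estimate~\citep{kallus2020}. The policy $\pi_w$ is the classical Markov representation of a mixture~\citep{derman1966}, applied here to forecast occupancies. Clipped density ratios~\citep{amortila2024}, pessimistic absorption~\citep{liu2020}, and credit assignment through payments~\citep{baum1999} are earlier ideas. To our knowledge, the new elements are trimming by a quantile of the weights, the local discount it induces, and the refund from unlabeled observations.

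\section{Discussion and Limitations}

We have shown that an unlabeled, action-free pool can take the place of structural assumptions on the MDP, provided that the behavior of one good policy can be predicted. The price is the tabular minimax rate with the coverage constant in place of the number of states.

The result is statistical. As written, \algo enumerates the class and performs a backward pass over the states, and we have not evaluated it empirically. An oracle-efficient version remains open. The analysis uses finitely many actions and an observation map shared by all forecasts. Soundness is required at every state whose observation the forecast predicts, and Theorem~\ref{thm:hard} shows that this cannot simply be replaced by an average under the demonstrator. Finally, we do not know whether the number of draws from the pool in~\eqref{eq:summary} is optimal.

\appendix

\section{Missing Proofs}\label{app:proofs}

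The proofs use two elementary lemmas from Appendix~\ref{app:tech}. Throughout, $R\coloneqq H/\beta$, so that $\eta=1/(40R)$. Within an episode we abbreviate $\gamma_t=\gamma(s_t,a_t)$. The objects $\pi_w,h,\ell_\theta,\sigma_\theta,\gamma$ and $P_\theta$ depend only on $w$, so they are fixed before the episode starts. By the definition of the credit,
\begin{equation}\label{eq:credit}
\E[D_\theta]=3CH\sum_{z\in\cZ}\mu(z)\ell_\theta(z).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The condition on $K$ is equivalent to $\beta\le1/(3CH)$. We may assume that $\Theta$ contains a $\xi$-sound forecast. Fix one, $\theta$, that maximizes $v_\theta-3HU_C(\theta)$. This choice is not random, and it suffices to prove the bound for it.

Let $G^k_\theta$ be its score in episode $k$, and let $\overline G^k$ be the $w_k$-average of all scores in that episode. Put
\[
u_k\coloneqq V^{\pi_k}+H\xi+3\beta CAH^2,\qquad
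u^*\coloneqq v_\theta-\beta H/5-3HU_C(\theta).
\]
The number $u_k$ is determined before episode $k$. By Propositions~\ref{prop:avg} and~\ref{prop:sound} and the inequality $1+y\le e^y$, the processes
\[
\prod_{k\le j}(1+\eta\overline G^k)\,e^{-\eta u_k}
\qquad\text{and}\qquad
\prod_{k\le j}\frac{e^{\eta u^*}}{1+\eta G_\theta^k}
\]
are positive supermartingales in $j$ that start at $1$. By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at $j=K$. The update rule gives
\[
1\ \ge\ w_{K+1}(\theta)=\frac1{|\Theta|}\prod_{k\le K}\frac{1+\eta G_\theta^k}{1+\eta\overline G^k}.
\]
Multiplying these three inequalities yields $\exp\big(\eta\sum_k(u^*-u_k)\big)\le4|\Theta|/\delta^2=e^L$. Therefore
\[
v_\theta-\frac1K\sum_kV^{\pi_k}\le\frac{40HL}{\beta K}+\frac{16}5\beta CAH^2+3HU_C(\theta)+H\xi .
\]
For the stated $\beta$, the first two terms sum to $(\frac{40}3+\frac{48}5)\sqrt{CAH^3L/K}$, and $\frac{40}3+\frac{48}5<23$. The expected number of draws is $3\beta CHK=9\sqrt{CHLK/A}$. \qed

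\subsection{Proof of Corollaries~\ref{cor:pool} and~\ref{cor:adapt}}

In Corollary~\ref{cor:pool}, the exact forecast has $v_\theta=V^\pi$ and $U_C(\theta)=0$. Apply Theorem~\ref{thm:main} with $\xi=0$ and $K=\lceil529\,CAH^3L/\epsilon^2\rceil$. In the mixture case, $\mu\ge\alpha d_\theta$.

For Corollary~\ref{cor:adapt}, run \algo for $K$ episodes with each $C'\in\{1,2,4,\dots\}$ such that $C'\le K$ and $K\ge81C'HL/A$. Evaluate each output on $K$ fresh episodes and return the one with the best empirical value. If no $C'$ qualifies, return any policy. There are at most $1+\log_2K$ runs. By Hoeffding's inequality, with probability at least $1-\delta$ the selection loses at most $O\big(H\sqrt{(L+\log\log(4K))/K}\big)$.

Apply Theorem~\ref{thm:main} to the single run whose guarantee is strongest; which run this is does not depend on chance. Given any $C$, let $C'\in[C,2C)$ be a power of two. If $C'$ qualifies, the claim follows because $U_{C'}\le U_C$. If it does not, then $\sqrt{C'AH^3L/K}\ge H/9$ and the claim is trivial. \qed

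\subsection{Proof of Proposition~\ref{prop:bias}}

Fix $z\in\cZ$ and let $s=s_z$. Since $w$ has full support, \eqref{eq:trim} gives
\[
x_w(s,a)\sigma_\theta(s,a)=(1-\ell_\theta(z))x_\theta(s,a),
\qquad
x_w(s,a)(1-\gamma(s,a))=\E_w[\ell_\theta(z)x_\theta(s,a)],
\]
including when $x_w(s,a)=0$. We also have $\sum_ax_\theta(s,a)=d_\theta(z)$. Hence
\begin{align*}
d_w(z)h(z)=\sum_ax_w(s,a)Q(s,a)
&=\E_w\Big[d_\theta(z)\big((1-\ell_\theta(z))(\cB_\theta h)(z)-\ell_\theta(z)H\big)\Big]\\
&\ge\E_w\Big[d_\theta(z)\big((\cB_\theta h)(z)-2H\ell_\theta(z)\big)\Big],
\end{align*}
where the last step uses $\cB_\theta h\le H$ from Lemma~\ref{lem:range}. Sum over $z\in\cZ_t$ and use $\sum_zd_\theta(z)p_\theta(z'|z)=d_\theta(z')$ to obtain
\[
\sum_{z\in\cZ_t}d_w(z)h(z)-\sum_{z'\in\cZ_{t+1}}d_w(z')h(z')
\ge\E_w\Big[\sum_{z\in\cZ_t}d_\theta(z)\big(r_\theta(z)-2H\ell_\theta(z)\big)\Big].
\]
Summing over $t\le H$ proves the claim, because $d_w(z_1)=1$ and $h=0$ on $\cZ_{H+1}$. \qed

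\subsection{Proof of Proposition~\ref{prop:avg}}

For every realized episode, \eqref{eq:trim} and~\eqref{eq:heuristic} give
\[
\E_w[b_{\theta,t}]=\Gamma_t\gamma_t=\Gamma_{t+1},
\qquad
\E_w\big[b_{\theta,t}(\cB_\theta h)(z_t)\big]=\Gamma_tQ(s_t,a_t)+H\Gamma_t(1-\gamma_t).
\]
By Lemma~\ref{lem:trim},
\[
\beta H\,\E_w[b_{\theta,t}^2]\le H\Gamma_t^2(1-\gamma_t)\gamma_t\le H\Gamma_t(1-\gamma_t).
\]
So the $w$-average of the $t$-th summand in~\eqref{eq:score} is at most
\[
\Gamma_{t+1}\big(r(s_t,a_t)+\xi+h(z_{t+1})\big)-\Gamma_tQ(s_t,a_t).
\]
The factor $\Gamma_t\ge0$ is determined before $a_t$ is drawn, and $Q(s_t,\pi_w)\ge h(z_t)$ by~\eqref{eq:heuristic}. Thus $\E[\Gamma_tQ(s_t,a_t)]\ge\E[\Gamma_th(z_t)]$, and the terms in $h$ telescope in expectation. Since $\Gamma_{t+1}\le1$ and $r+\xi\ge0$, the whole sum in~\eqref{eq:score} contributes at most $V^{\pi_w}+H\xi-h(z_1)$ to $\E\,\E_w[G_\theta]$.

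The terms $v_\theta-P_\theta$ contribute at most $h(z_1)$, by Proposition~\ref{prop:bias}. Finally, $\sum_{z\in\cZ}\mu(z)=H$, so \eqref{eq:credit} and Lemma~\ref{lem:trim} give $\E\,\E_w[D_\theta]\le3CH\cdot H\cdot A\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:sound}}

We drop the subscript $\theta$ from $b_t,v,P,D$ and $G$. Let
\[
\nu_t\coloneqq\sum_a\pi_\theta(a|s_t)\big(r(s_t,a)+\E_{s'|s_t,a}[h(\phi(s'))]\big)
\]
be the true mean of the reshaped reward at $s_t$ under $\pi_\theta$. Define
\[
M\coloneqq\sum_tb_t(\widetilde r_t-\nu_t),\qquad
W\coloneqq\beta H\sum_tb_t^2,\qquad
G'\coloneqq(v-P)+M+W+D .
\]
If $b_t>0$, then $d_\theta(z_t)>0$. In that case soundness, applied to $g=h$, gives $\nu_t\ge(\cB_\theta h)(z_t)-\xi$. Hence $G\ge G'$ on every episode.

\paragraph{The sum $M$ is a martingale.}
Condition on the episode up to and including $s_t$. If $d_\theta(z_t)=0$, then $b_t=0$. Otherwise, for every $a$,
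\[
\pi_w(a|s_t)\,\sigma_\theta(s_t,a)=\frac{(1-\ell_\theta(s_t))\,d_\theta(z_t)}{d_w(z_t)}\,\pi_\theta(a|s_t).
\]
The fraction does not depend on $a$, so $b_t(\widetilde r_t-\nu_t)$ has conditional mean zero. By Lemma~\ref{lem:range}, $|\widetilde r_t-\nu_t|\le2H$. Orthogonality of the increments gives
\[
\E[M]=0,\qquad \E[M^2]\le4H^2\,\E\sum_tb_t^2=4R\,\E[W].
\]

\paragraph{Second moment.}
Lemma~\ref{lem:trim} gives $\sum_tb_t\le1/\beta$, so $|M|\le2R$ and $0\le W\le R$. We also have $0\le v\le H$, and $0\le P,D\le R$ by Lemma~\ref{lem:range}. It follows that $\eta G'\ge-3/40$ and
\[
\E[G'^2]\le4\big(v^2+P^2+\E[M^2]+\E[W^2]+\E[D^2]\big)
\le4\big(H^2+RP+5R\,\E[W]+R\,\E[D]\big).
\]
As $2\eta=1/(20R)$ and $\E[G']=v-P+\E[W]+\E[D]$, the terms in $W$ cancel:
\begin{equation}\label{eq:second}
\E[G']-2\eta\,\E[G'^2]\ \ge\ v-\frac{\beta H}5-\frac65P+\frac45\E[D].
\end{equation}

\paragraph{The credit pays for the penalty.}
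By~\eqref{eq:credit} and $0\le\ell_\theta\le1$,
\[
\frac65P-\frac45\E[D]=\frac{12H}5\sum_{z\in\cZ}\big(d_\theta(z)-C\mu(z)\big)\ell_\theta(z)\le3H\,U_C(\theta).
\]
For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. Combining this with $G\ge G'$ and~\eqref{eq:second},
\[
\E\Big[\frac1{1+\eta G}\Big]\le1-\eta\big(\E[G']-2\eta\,\E[G'^2]\big)
\le1-\eta\big(v-\beta H/5-3HU_C(\theta)\big).
\]
The inequality $1-y\le e^{-y}$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the following bandit bound~\citep[Appendix~A]{auer2002}. For $K\ge N\ge2$ there is $\Delta\in(0,1/4]$ with this property. If one of $N$ Bernoulli arms, chosen uniformly, has mean $1/2+\Delta$ and the others have mean $1/2$, then every algorithm has expected regret at least $c_0\sqrt{NK}$ against that arm. Here $c_0>0$ is universal.

The MDPs follow \citet{domingues2021}, with $\phi$ the identity. The agent starts in a waiting state and leaves it at a step of its choice among the first $H/4$. It then descends deterministically through a binary tree with $C/4$ leaves. The action taken at a leaf leads to one of two absorbing states, $\mathsf{win}$ or $\mathsf{lose}$, which is reached by step $H/2+2$. The only reward is $1$ per step in $\mathsf{win}$ during the last $H/4$ steps. The probability of $\mathsf{win}$ is $1/2$, except for one triple of leaving time, leaf and action, for which it is $1/2+\Delta$.

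There are $N=CAH/16$ triples, and each defines one member of the family. Let $\Theta$ contain the exact forecast of an optimal policy of each member. Every layer has at most $C/2+2\le C$ states, so the pool with uniform marginals covers every forecast. This pool is the same for all members. An episode is therefore one pull in the bandit problem with rewards scaled by $H/4$. The regret is at least $(H/4)c_0\sqrt{NK}=(c_0/16)\sqrt{CAH^3K}$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We place a combination lock with randomly labeled states, a standard device (see, e.g., \citep{krishnamurthy2025}), in front of a second lock that keeps $Q^*$ in a small class. Let $T=n+2^{m-4}$ and $J=8mT^2$, and choose an integer $N\ge\max\{2J,\,mJ/\zeta\}$.

\paragraph{Construction.}
Layer $1$ has a single state. Each layer $t=2,\dots,m+1$ has $N$ states. For $j=0,\dots,m$, layer $m+2+j$ consists of one \emph{corridor} state and the binary strings of length $j$. Layer $H+1$ has a single terminal state. A member of the family is specified by two keys $y,y'\in\{0,1\}^m$ and, for $t=2,\dots,m+1$, a set $B_t\subset\cS_t$ of $J$ \emph{bad} states. The other states of the first $m+1$ layers are \emph{good}.

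At step $t\le m$, playing $y_t$ at a good state leads to a uniformly random good state. Every other state-action pair leads to a uniformly random bad state. At step $m+1$, good states lead to the corridor and bad states lead to the empty string. Until layer $H$, the corridor leads to the corridor, and an action at a string is appended to that string. The reward is $1$ at step $H$ in the corridor or at the string $y'$, and is $0$ otherwise.

Let $\Pi$ consist of the open-loop policies that play some $y$, then $0$, then some $y'$, then $0$. Let $\pi^*$ be the one with the true keys. The function $Q^*$ equals $1$ throughout the first $m+1$ layers and the corridor, and on strings it is determined by $y'$. Let $\cF$ consist of these $2^m$ functions. The policy $\pi^*$ never visits a string, so claims 1 and 2 hold.

Let $\widehat p$ draw independent uniform states in layers $2,\dots,m+1$ and then follow the corridor. The law of the states under $\pi^*$ is this law conditioned on avoiding the bad sets. The total variation distance between them is thus at most $mJ/N\le\zeta$, which is claim 3.

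\paragraph{Hardness.}
Draw the keys and the bad sets independently and uniformly. Count one run of the learner's output as an additional episode. There are then at most $2^{m-4}$ episodes, and at most $T$ trajectories including those from the pool.

Consider an ideal experiment in which the good or bad type evolves as above, but each state shown in layers $2,\dots,m+1$ is uniform among the states of its layer that have not yet been shown. In the real experiment, condition on the keys and on the states shown so far, together with their types. The next state repeats an earlier one with probability at most $T/J$, since each type has at least $J$ states. Given that it does not, it is uniform among the unshown states, by the symmetry of the random bad sets. The two experiments can therefore be coupled to agree except with probability $mT^2/J=1/8$.

In the ideal experiment, the pool and the displayed states in layers $2,\dots,m+1$ are independent of the keys. An episode depends on the keys only through two tests: whether its first $m$ actions equal $y$ and, if not, whether its final string equals $y'$. Fix the displayed states and the learner's randomness, and consider the run in which every test fails. This run does not depend on the keys, and it tries at most $2^{m-4}$ values of each. If neither key is among the values tried for it, the ideal experiment coincides with this run and no episode earns a reward. So some episode earns a reward with probability at most $2\cdot2^{m-4}/2^m=1/8$.

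In the real experiment, the output therefore has expected value at most $1/4$ on average over the family, and hence on some member. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Properties of Trimming}

\begin{lemma}\label{lem:trim}
For all $s$, $a$ and $\theta$, we have $\E_w[\ell_\theta(s)]\le A\beta$ and $\beta\sigma_\theta(s,a)\le1-\gamma(s,a)$. Consequently, $\sum_{t\le H}b_{\theta,t}\le1/\beta$ on every episode.
\end{lemma}

\begin{proof}
The first claim follows from $\ell_\theta(s)\le\sum_a\ell_\theta(s,a)$.

The second is trivial if $\sigma_\theta(s,a)=0$, since $\gamma\le1$. Otherwise $x_w(s,a)>0$ and $\ell_\theta(s,a)<1$. By the order of marking, every $\theta'$ with $\ell_{\theta'}(s,a)>0$ then has $x_{\theta'}(s,a)\ge x_\theta(s,a)$. Hence
\[
1-\gamma(s,a)=\frac{\E_{\theta'\sim w}[\ell_{\theta'}(s)\,x_{\theta'}(s,a)]}{x_w(s,a)}
\ge\frac{\E_{\theta'\sim w}[\ell_{\theta'}(s,a)]\;x_\theta(s,a)}{x_w(s,a)}
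\ge\beta\sigma_\theta(s,a).
\]
Finally, $\beta\sum_tb_{\theta,t}\le\sum_t\Gamma_t(1-\gamma_t)=1-\Gamma_{H+1}\le1$.
\end{proof}

\subsection{Ranges of the Heuristic and the Scores}

\begin{lemma}\label{lem:range}
The quantities $h$, $\cB_\theta h$ and $r(s,a)+h(\phi(s'))$, for any transition $(s,a,s')$, lie in $[-H,H]$. Moreover, $0\le P_\theta,D_\theta\le R$ and $1+\eta G_\theta\ge37/40$.
\end{lemma}

\begin{proof}
We show by backward induction that $-H\le h\le H-t+1$ on $\cZ_t$. This holds for $t=H+1$. If it holds for $t+1$, then $\cB_\theta h$ on $\cZ_t$ and the reshaped rewards at step $t$ lie in $[-H,H-t+1]$. By~\eqref{eq:heuristic}, $Q(s,a)$ is a convex combination of $-H$ and values of $\cB_\theta h$. So $Q$, and hence $h$, lies in the same interval.

Next, $D_\theta\le H/\beta=R$ and $P_\theta\le2H^2\le R$, because $\beta\le1/(3H)$. By Lemma~\ref{lem:trim}, the sum in~\eqref{eq:score} is at least $-2H\sum_tb_{\theta,t}\ge-2R$. Thus $G_\theta\ge-3R$ and $\eta G_\theta\ge-3/40$.
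\end{proof}

\end{document}
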